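# Entailment between Composition Conditions for Partial Galois Equivalences Is Hyper-Ackermannian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Programs are often moved between representations in several steps. In Kappelmann's Transport framework, each step is a partial Galois equivalence, and two steps can be fused if their middle relations commute. A tool that automates this should recognise when a new commutation condition follows from those already established.

We determine the cost of this task for expressions built from uninterpreted Galois equivalences by composition and inversion. Entailment (1) has the same answer for preorders and for partial equivalence relations, on finite or arbitrary types, (2) is complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$, and (3) remains hard for this class if the goal is weakened to any condition on the middle relations that still makes the composite a Galois connection. In particular, no multiply recursive function bounds the shortest proofs or the smallest counterexamples.

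## 1 Introduction

A formal library rarely relates just two types. Trees may implement lists, which in turn implement finite sets, and users expect to move programs along the whole chain. Kappelmann's Transport framework [9] models each link as a partial Galois equivalence. Its composition theorem fuses two links under one *side condition*: the two relations on the shared type must commute. Each successful composition thus leaves behind a fact that may help with later ones.

**A Simple Example.** Take equivalence relations $A,B,C,D$ on one type, and write relational composition as juxtaposition. Suppose that earlier compositions have shown the following pairs to commute:
$$(A,B),\quad (C,D),\quad (A,C),\quad (B,D),\quad (B,C),\quad (AC,BD).$$
A new composition asks whether $AB$ commutes with $CD$. It does: $(AB)(CD)=(AC)(BD)$ is symmetric, so it equals its converse $(CD)(AB)$. We did not unfold any definition, and $A$ need not commute with $D$. We ask how hard such arguments are to find in general.

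**State of the Art.** Isabelle's Lifting package [8] composes partial quotient types. There, one middle relation is equality, so the side condition always holds. Kappelmann proves the general composition theorem and leaves its automation as future work. Lower bounds are known for neighbouring implication problems, but they use further operations, such as intersections [6], or arbitrary inequations as assumptions [3]. Side conditions offer neither. They only say that two composites may be swapped.

**Contributions and Outline.** We consider libraries built from uninterpreted Galois equivalences by composition and inversion. Section 2 defines entailment for such libraries and reduces it to a problem about relations on one set. Section 3 solves that problem by a rewriting calculus and constructs finite countermodels.

Section 4 contains the main result: side conditions alone can simulate lossy channel systems. Entailment is therefore decidable but not primitive recursive, and we identify its exact complexity class. Section 5 shows that neither a more liberal composition theorem nor a stronger proof system removes the lower bound. The proofs have not been machine-checked.

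## 2 Compositions and Their Side Conditions

### 2.1 Basics

We treat types as non-empty sets. The relation $ST$ is "first $S$, then $T$". The *field* $|S|$ is the union of the domain and the codomain of $S$. A *partial preorder* is a transitive relation that is reflexive on its field; it satisfies $SS=S$. A *PER* is a symmetric partial preorder. Equivalence relations are always total. We write $a\equiv_S b$ if $a\,S\,b$ and $b\,S\,a$. A set is *closed under* $S$ if, together with $b$, it contains every $a$ with $a\,S\,b$ or $b\,S\,a$.

**Lemma 1.** *Assume that $S,T$ are commuting partial preorders. Then $ST$ is a partial preorder with field $|S|\cap|T|$, and this field is closed under $S$ and $T$.*

*Proof.* We have $STST=SSTT=ST$. If $a\,ST\,b$, then also $a\,TS\,b$, so $a,b\in|S|\cap|T|$. On this set, $ST$ is reflexive. For $b$ in the set, $a\,S\,b$ gives $a\,ST\,b$, and $b\,S\,a$ gives $b\,TS\,a$. The case of $T$ is symmetric. ∎

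We recall the definitions of [9]. Let $L$ and $R$ be relations on $\alpha$ and $\beta$. A *partial Galois connection* $(L,R,l,r)$ has monotone *transport functions* $l:\alpha\to\beta$ and $r:\beta\to\alpha$ such that $a\,L\,(r\,b)\iff(l\,a)\,R\,b$ for all $a$ in the domain of $L$ and $b$ in the codomain of $R$. Its *Galois relator* relates $a$ to $b$ if $b$ is in the codomain of $R$ and $a\,L\,(r\,b)$.

The connection is a *Galois equivalence* if its *inverse* $(R,L,r,l)$ is a partial Galois connection too. Throughout, the relations of a Galois equivalence are partial preorders. Then $a\equiv_L r(l\,a)$ on $|L|$, and $b\equiv_R l(r\,b)$ on $|R|$.

Let $E_i=(L_i,R_i,l_i,r_i)$, for $i=1,2$, be Galois equivalences such that $R_1$ and $L_2$ live on the same type. Kappelmann's composite $E_1;E_2$ has the transport functions $l_2\circ l_1$ and $r_1\circ r_2$. Its relations unfold to
$$
\begin{aligned}
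a\,L\,a'&\iff a,a'\in|L_1|\ \text{ and }\ (l_1a)\ R_1L_2R_1\ (l_1a'),\\
c\,R\,c'&\iff c,c'\in|R_2|\ \text{ and }\ (r_2c)\ L_2R_1L_2\ (r_2c').
\end{aligned}\tag{1}
$$

**Fact 1** ([9, Theorems 5 and 6]). *Assume the side condition $R_1L_2=L_2R_1$. Then $E_1;E_2$ is a Galois equivalence, on PERs if both $E_i$ are. Its Galois relator is the composite of those of $E_1$ and $E_2$.*

### 2.2 Libraries and Entailment

**Definition 1.** Fix finitely many type variables and finitely many symbols $e$, each with a source and a target type variable. An *expression* is $e$, $e^{-1}$, or $(s;t)$, where the target of $s$ is the source of $t$. A *library* is a finite set of expressions closed under subexpressions.

A *model* interprets type variables by types and symbols by Galois equivalences, so that the side condition holds at every $(s;t)$ in the library. A *query* is a pair $s,t$ of library expressions with matching types. It is *entailed* if the side condition of $(s;t)$ holds in every model.

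The inverse of a composite is the composite of the inverses in reverse order. So nothing is lost by inverting only symbols.

Let $\mathrm{HAck}=\mathbf F_{\omega^\omega}$ be the class of problems decidable in time $F_{\omega^\omega}(p(n))$ for some multiply recursive $p$, where $(F_\alpha)$ is the fast-growing hierarchy. No HAck-hard problem is decidable in multiply recursive time, and hence none is decidable in primitive recursive or Ackermannian time [12].

**Theorem 1.** *Deciding whether a library entails a query is HAck-complete. The answer is unchanged if models are restricted to PERs, to finite types, or to both.*

Both bounds rest on the following problem. A *lossy channel system* is a finite automaton with one FIFO channel, initially empty. Its transitions write a message to the back of the channel or read one from the front. Any message may vanish at any time.

**Fact 2** ([2,13]; see [12, Section 6]). *Deciding whether a lossy channel system can reach a given state is HAck-complete.*

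### 2.3 Reduction to a Single Type

We first eliminate types and transport functions.

**Definition 2.** A *term* is a variable or a pair $(s\cdot t)$ of terms. Its set of variables is $\operatorname{var}s$. A *commutation system* $\mathcal C$ is a finite set of terms closed under subterms.

A *model* assigns partial preorders $[\![s]\!]$ on one set to the terms $s\in\mathcal C$, so that
$$[\![s\cdot t]\!]=[\![s]\!]\,[\![t]\!]=[\![t]\!]\,[\![s]\!]\qquad\text{for all }(s\cdot t)\in\mathcal C .$$
A query $P,Q\in\mathcal C$ is *entailed* if $[\![P]\!]$ and $[\![Q]\!]$ commute in every model.

Call $(a,b)$ *matched* for a Galois equivalence if either $a\notin|L|$ and $b\notin|R|$, or $a\in|L|$ and $l\,a\equiv_R b$. In the second case also $a\equiv_L r\,b$. Hence $(b,a)$ is matched for the inverse. For two matched pairs, monotonicity gives $a\,L\,a'\iff b\,R\,b'$.

**Lemma 2.** *Assume that*

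1. *$M:=R_1L_2=L_2R_1$,*
2. *$(a,b)$ and $(a',b')$ are matched for $E_1$, and*
3. *$(b,c)$ and $(b',c')$ are matched for $E_2$.*

*Then $(a,c)$ is matched for $E_1;E_2$, and $a\,L\,a'\iff b\,M\,b'\iff c\,R\,c'$.*

*Proof.* Both triple products in (1) equal $M$. Moreover, $M$ absorbs $R_1$ and $L_2$ on either side. Elements related by $\equiv_{R_1}$ or $\equiv_{L_2}$ are thus interchangeable as arguments of $M$. Since $|M|=|R_1|\cap|L_2|$, the two equivalences follow from (1).

In particular, $a\in|L|\iff b\in|M|\iff c\in|R|$. If these hold, then $l_1a\in|M|\subseteq|L_2|$, and
$$r_2(l_2(l_1a))\equiv_{L_2}l_1a\equiv_{R_1}b\equiv_{L_2}r_2c .$$
By (1), $l_2(l_1a)\equiv_R c$. ∎

**Lemma 3.** *Entailment for commutation systems and entailment for libraries reduce to each other in polynomial time. Moreover:*

1. *Each model of a system yields a model of its translated library in which the two query expressions denote $([\![P]\!],[\![P]\!],\mathrm{id},\mathrm{id})$ and $([\![Q]\!],[\![Q]\!],\mathrm{id},\mathrm{id})$.*
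2. *If the translation of a library has a countermodel of equivalence relations on a finite set, then the library has a countermodel of PERs on finite types.*

*Proof.* In a model of a library, we may add to each type a dummy element that lies in no field, with transport functions mapping dummies to dummies. No relation changes. Afterwards, every element has a matched partner for each equivalence that starts or ends at its type.

*From systems to libraries.* Take a type variable $\beta$ and, for each variable $p$, a symbol $e_p:\beta\to\beta_p$. Translate $p$ to $(e_p;e_p^{-1})$ and "$\cdot$" to "$;$". The library consists of all translated terms and their subexpressions.

Given a model of the library, let $[\![p]\!]$ be the left relation of $e_p$. By Lemma 2 and induction on $s$, every pair $(a,a)$ is matched for the translation of $s$, and both relations of that translation equal $[\![s]\!]$. The side conditions for translated terms are thus exactly the commutations of Definition 2. Conversely, given a model of the system, interpret $e_p$ as $([\![p]\!],[\![p]\!],\mathrm{id},\mathrm{id})$. This proves the first reduction and claim 1.

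*From libraries to systems.* Every expression spells a word in the letters $e,e^{-1}$. Let $s_0,t_0$ be the query. Take all prefixes of the word of $t_0$ and of the inverse word of $s_0$, and reduce them in the free group. The results are the nodes of a finite tree $\mathcal T$, a Munn tree [10], rooted at the empty word. There is an $e$-edge from $n$ to the reduced form of $ne$ whenever both are nodes.

An expression $s$ *can be read* at $n$ if its word labels a walk from $n$, where $e^{-1}$ follows an $e$-edge backwards. Either endpoint determines the walk. Replacing the letters of $s$ by the edges traversed, and "$;$" by "$\cdot$", gives a term $s@n$ whose variables are edges.

Let $\mathcal C$ consist of all such terms for $s$ in the library. The query consists of the reading of $s_0$ that ends at the root and the reading of $t_0$ that starts there. We transfer countermodels in both directions.

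Given a model of the library, let $B$ be the set of families $(a_n)_{n\in\mathcal T}$ that are matched along every edge. Each projection $a\mapsto a_n$ is onto the type at $n$, since matched partners can be chosen outwards from $n$. Interpret an $e$-edge from $n$ to $m$ by the inverse image of the left relation of $e$ under the projection to $n$. This is also the inverse image of the right relation under the projection to $m$.

Inverse images along a surjection preserve relational products and reflect equality. Lemma 2 therefore gives the following by induction. If $s$ is read from $n$ to $m$, then $(a_n,a_m)$ is matched for $s$ for all $a\in B$, and $[\![s@n]\!]$ is the inverse image both of the left relation of $s$ at $n$ and of its right relation at $m$. So we have a model of $\mathcal C$, and it satisfies the query exactly if the given model does.

Conversely, take a model of $\mathcal C$ on a set $B$. Interpret every type variable as $\mathcal T\times B$. For each $e$-edge $p$ from $n$ to $m$, put a copy of $[\![p]\!]$ on $\{n\}\times B$ into the left relation of $e$, and a copy on $\{m\}\times B$ into its right relation. Set $l(n,a)=(m,a)$ and $r(m,a)=(n,a)$, and let $l,r$ be the identity elsewhere. This is a Galois equivalence, because no node has two outgoing or two incoming $e$-edges.

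By induction, using (1), the relations of each library expression $s$ consist of copies of $[\![s@n]\!]$ over the endpoints of its readings. Its transport functions move between these endpoints and keep the second component. For the side condition of $(s;t)$, consider a node at which a reading of $s$ ends and one of $t$ begins. Over this node, the condition is a commutation required by $\mathcal C$. Over every other node, both products are empty. A failure of the query in $B$ becomes a failure over the root. This construction preserves finiteness and symmetry, which gives claim 2. ∎

## 3 Deciding Entailment

**The Setup.** Fix a commutation system $\mathcal C$. We consider words whose *letters* are the terms of $\mathcal C$. They are rewritten, in any context, by the rules
$$s\to\varepsilon,\qquad s\to s\,s,\qquad (s\cdot t)\leftrightarrow s\,t,\qquad (s\cdot t)\leftrightarrow t\,s .\tag{2}$$
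The last two require $(s\cdot t)\in\mathcal C$. From left to right they *split* a letter, and from right to left they *merge* two letters. No rule introduces a new variable.

In a model, $[\![w]\!]$ is the product of the relations of the letters of $w$. If all relations are reflexive, then $w\to^*w'$ implies $[\![w']\!]\subseteq[\![w]\!]$. The converse holds in a strong form.

**Lemma 4.** *Assume $w\not\to^*w'$. Then $\mathcal C$ has a model of equivalence relations on a finite set in which $[\![w']\!]\not\subseteq[\![w]\!]$.*

*Proof.* The language $I=\{x\mid w\to^*x\}$ is closed under deleting letters. Every such language is regular [5,7]. Define its syntactic preorder [11]: $x\preceq y$ if $uyv\in I$ implies $uxv\in I$ for all words $u,v$. This preorder is compatible with concatenation and has finitely many classes. Also, $y\to^*x$ implies $x\preceq y$.

The points of the model are the finitely many $\preceq$-upward closed sets of words. For such a set $A$, let $A*x$ be the upward closure of $\{ux\mid u\in A\}$. This operation distributes over unions and satisfies
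$$A*\varepsilon=A,\qquad (A*x)*y=A*xy,\qquad A*y\subseteq A*x\ \text{ if } y\to^*x .$$
In particular, $A*s\subseteq A$ and $A*ss=A*s$. For $(s\cdot t)\in\mathcal C$, we have $A*st=A*ts=A*(s\cdot t)$. Define equivalence relations by
$$A\,[\![s]\!]\,B\iff A*s=B*s .$$

Let $(s\cdot t)\in\mathcal C$. If $A\,[\![s]\!]\,D\,[\![t]\!]\,B$, then $A*st=D*st=D*ts=B*ts$, so $A\,[\![s\cdot t]\!]\,B$. Conversely, let $A\,[\![s\cdot t]\!]\,B$, and put $D=(A*s)\cup(B*t)$. Then
$$D*s=(A*s)\cup(B*ts)=(A*s)\cup(A*st)=A*s,$$
and likewise $D*t=B*t$. Hence $[\![s\cdot t]\!]=[\![s]\!][\![t]\!]$. The argument is symmetric in $s$ and $t$, so we have a model.

Let $Z$ be the set of all words. Since $A\,[\![s]\!]\,(A*s)$ always holds, $[\![w']\!]$ relates $Z$ to $Z*w'$. On the other hand, $A\,[\![s]\!]\,B$ implies $A*s\subseteq B$. Thus $A\,[\![x]\!]\,B$ implies $A*x\subseteq B$ for every word $x$.

If $[\![w]\!]$ related $Z$ to $Z*w'$, we would get $w\in Z*w\subseteq Z*w'$. Then $w'\preceq uw'\preceq w$ for some $u$. This gives $w'\in I$, a contradiction. ∎

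Deleting a letter is unsound for partial relations. Nevertheless, the calculus is exact for our queries.

**Theorem 2.** *For $P,Q\in\mathcal C$, the following are equivalent:*

1. *The query $P,Q$ is entailed.*
2. *$[\![P]\!]$ and $[\![Q]\!]$ commute in all models of equivalence relations on finite sets.*
3. *$P\,Q\to^*Q\,P$.*

*Proof.* Statement 1 implies 2 trivially, and 2 implies 3 by Lemma 4. Assume 3. Let $V=\operatorname{var}P\cup\operatorname{var}Q$, and let $\mathcal C_V$ consist of the terms of $\mathcal C$ with all variables in $V$. The derivation uses only letters from $\mathcal C_V$.

Any two variables $p,q\in V$ occur together in some term of $\mathcal C_V$. Otherwise one of them, say $p$, occurs only in $P$, and the other only in $Q$. As no letter contains both, the rules keep all letters containing $p$ to the left of all letters containing $q$. Then $Q\,P$ is unreachable.

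Now take any model. The field of $[\![s]\!]$ is the intersection of the fields of the variables of $s$, and it is closed under their relations. This follows from Lemma 1 by induction. For the inductive step, note that on the field of $[\![s]\!]$ all variables of $s$ are reflexive, so each is contained in $[\![s]\!]$ there.

Let $D$ be the intersection of the fields of all variables in $V$. Suppose that $b\in D$ and that some $p\in V$ relates $a$ and $b$, in either direction. Given $q\in V$, choose $s\in\mathcal C_V$ containing $p$ and $q$. Then $b$ lies in the field of $[\![s]\!]$. Hence so does $a$, and $a$ lies in the field of $[\![q]\!]$. Thus $D$ is closed under all variables in $V$.

Restricting to $D$ therefore gives a model of $\mathcal C_V$ by reflexive relations. There, the derivation yields $[\![Q\,P]\!]\subseteq[\![P\,Q]\!]$, and its mirror image yields the reverse inclusion. In the original model, the middle point of either product lies in $D$, so both products are contained in $D\times D$. They are therefore equal. ∎

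**Corollary 1.** *Entailment for commutation systems is in HAck.*

*Proof.* Build a lossy channel system that writes $P\,Q\,\#$ and then works in rounds. Within a round, it repeatedly either copies a letter from the front to the back, or reads the left side of a rule and writes its right side. It ends a round by copying $\#$. Between rounds, it may read $Q\,P\,\#$ and enter the target state.

Losing $\#$ makes the target unreachable, and every other loss is a deletion in (2). So the target is reachable exactly if $P\,Q\to^*Q\,P$. Apply Fact 2. ∎

## 4 The Lower Bound

**Theorem 3.** *From a lossy channel system and a target state, one can compute in polynomial time a commutation system with a query $P,Q$ such that:*

1. *If the target is reachable, the query is entailed.*
2. *Otherwise, some model of equivalence relations on a finite set has $[\![Q\,P\,Q]\!]\not\subseteq[\![P\,Q\,P]\!]$.*

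Two features of (2) obstruct a direct simulation. Every letter can be duplicated, so a simulated control state may be cloned. And no variable can be created, so the ingredients of all future states must be present throughout.

We address the first problem by letting the control alternate between two stacks; each move then erases the obsolete copies. For the second, we use terms of the shape $(g\cdot h)\cdot(g'\cdot h')$. Where a supply of $g,g'$ meets a supply of $h,h'$, either half of this term can be assembled, but assembling one half destroys the other.

### 4.1 Two-Stack Machines

A *machine* has two stacks, on *sides* $0$ and $1$, over an alphabet $\Gamma$ containing $\bot$. Both initially hold just $\bot$. Its program is a finite directed graph of *instructions*, including two distinct ones, $\mathsf{start}$ and $\mathsf{stop}$.

An instruction $f$ has a side $d(f)$ and a set $K_f\subseteq\Gamma$, and it may *push* one fixed symbol other than $\bot$. To execute $f$, choose an occurrence of a symbol from $K_f$ on stack $d(f)$, cut off everything above it, and then perform the push, if any. A *run* executes a possibly empty path of instructions beginning at $\mathsf{start}$. We require:

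- **(N1)** Every edge joins instructions of different sides.
- **(N2)** An instruction with a pushing successor has no other successor.
- **(N3)** The instruction $\mathsf{start}$ has side $0$, has no predecessor, does not push, and has $K_{\mathsf{start}}=\{\bot\}$.

**Lemma 5.** *Reachability in lossy channel systems reduces in polynomial time to the question whether some run of a machine executes $\mathsf{stop}$.*

*Proof.* We use the folklore representation of a queue by two stacks. Let $\Gamma$ consist of the messages, $\bot$, and a separator $\diamond$. The instructions *skip* and *push $X$* have $K=\Gamma$, and *seek $X$* has $K=\{X\}$. Only *push* pushes. Define
$$\textit{put }m=(\textit{push}\ \diamond,\ \textit{push }m),\qquad \textit{take }m=(\textit{seek }m,\ \textit{seek}\ \diamond).$$
Let $c_d$ be the sequence of messages on stack $d$, from bottom to top. The stacks represent the channel word $\operatorname{rev}(c_1)\,c_0$.

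Each state of the channel system becomes a skip. The initial state follows $\mathsf{start}$, and the target is $\mathsf{stop}$. Writing $m$ becomes *put $m$* on side $0$, and reading $m$ becomes *take $m$* on side $1$. At each state, we also allow a transfer routine that returns to that state:

1. Seek $\bot$ on side $1$.
2. Any number of times, take some $m$ on side $0$ and put it on side $1$.
3. Seek $\bot$ on side $0$.

Finally, subdivide every edge by one or two skips so that sides alternate. This ensures (N1) and (N2).

A cut only loses messages. A *take $m$* removes an occurrence of $m$ and all messages above it. The routine replaces the represented word by a subsequence. Hence, whenever a run is at a state, the channel system can reach that state with the represented word.

Conversely, follow a computation of the channel system, cutting nothing at skips and pushes. Every stacked message then lies directly above a separator. We keep the true channel content a subsequence of the represented word. To read $m$, take its topmost occurrence on side $1$, cutting to the separator just below it. If there is no such occurrence, the channel content is a subsequence of $c_0$, and we first transfer all of $c_0$. ∎

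### 4.2 The Commutation System

**Keys and Blocks.** Fix a machine. We introduce *keys*, each with a side:

- $\mathsf{view}_f$ of side $d(f)$ and $\mathsf{go}_f$ of side $1-d(f)$, for each instruction $f$;
- $\mathsf{push}_{X,d}$ of side $d$, for each $X\ne\bot$ and each side $d$.

We also introduce *blocks*: a *cell* $[X]_d$ for each $X\in\Gamma$ and side $d$, and a *control* $C_f$ for each instruction $f$. Blocks *own* keys:

- $[X]_d$ owns every $\mathsf{view}_f$ with $d(f)=d$ and $X\in K_f$. If $X\neq\bot$, it also owns $\mathsf{push}_{X,d}$. The cell $[\bot]_1$ also owns $\mathsf{go}_{\mathsf{start}}$.
- $C_f$ owns $\mathsf{view}_f$, $\mathsf{go}_f$, and $\mathsf{go}_{f'}$ for each successor $f'$ of $f$. If $f$ pushes $X$, it also owns $\mathsf{push}_{X,d(f)}$.

Every key has an owner, and a cell only owns keys of its own side.

**Variables.** Each key $k$ has four private variables, grouped into its two *halves* $\{g_k,h_k\}$ and $\{g'_k,h'_k\}$. There are four further variables $\gamma_0,\gamma_1,\delta_0,\delta_1$. Put
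$$G_d=\{\gamma_d\}\cup\{g_k,g'_k\mid k\text{ has side }d\},\qquad H_d=\{h_k,h'_k\mid k\text{ has side }d\}.$$
We identify blocks with sets of variables:
$$
\begin{aligned}
{[X]_d}&=G_d\cup\{h_k,h'_k\mid [X]_d\text{ owns }k\}\qquad(X\ne\bot),\\
{[\bot]_d}&=G_d\cup\{h_k,h'_k\mid [\bot]_d\text{ owns }k\}\cup H_{1-d}\cup\{\delta_d\},\\
C_f&=H_0\cup H_1\cup\{g_k,g'_k\mid C_f\text{ owns }k\}.
\end{aligned}
$$
Let $V_k$ be the intersection of the owners of $k$.

**Lemma 6.**

1. *A block that owns $k$ contains both halves of $k$. Any other block contains neither half.*
2. *Let $k$ have side $d$. A block that does not own $k$ contains $g_k$ or $g'_k$ only if it is a cell of side $d$. It contains $h_k$ or $h'_k$ only if it is not such a cell.*
3. *$G_d\cup V_{\mathsf{push}_{X,d}}=[X]_d$ and $V_{\mathsf{view}_f}\cup V_{\mathsf{go}_f}=C_f$.*

*Proof.* Claims 1 and 2 and the inclusions "$\subseteq$" in claim 3 are immediate from the definitions. The owners of $\mathsf{push}_{X,d}$ other than $[X]_d$ are controls, and these contain $H_0\cup H_1$. This gives the first equation.

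By (N1), all keys owned by $C_f$ other than $\mathsf{go}_f$ have side $d(f)$. Their $g$-variables lie in $V_{\mathsf{view}_f}$, since the other owners of $\mathsf{view}_f$ are cells of that side. The $g$-variables of $\mathsf{go}_f$ lie in $V_{\mathsf{go}_f}$ by claim 1.

It remains to cover $H_0\cup H_1$. If $f\ne\mathsf{start}$, only controls own $\mathsf{go}_f$, so $V_{\mathsf{go}_f}$ contains this set. If $f=\mathsf{start}$, then by (N3) the only other owner of $\mathsf{view}_f$ is $[\bot]_0\supseteq H_1$, and the only other owner of $\mathsf{go}_f$ is $[\bot]_1\supseteq H_0$. ∎

**Terms.** For a set $S\supseteq\operatorname{var}s$, let $\operatorname{pad}(s,S)=(\cdots((s\cdot z_1)\cdot z_2)\cdots z_n)$, where $z_1,\dots,z_n$ lists $S\setminus\operatorname{var}s$. Define
$$
\langle k\rangle=\operatorname{pad}\big((g_k\cdot h_k)\cdot(g'_k\cdot h'_k),\,V_k\big),\qquad
P=\operatorname{pad}(\delta_0,[\bot]_0),\qquad Q=\operatorname{pad}(\delta_1,[\bot]_1).
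$$
The system $\mathcal C$ consists of the following terms and all their subterms:

- the *cell terms* $\operatorname{pad}(\gamma_d,G_d)\cdot\langle\mathsf{push}_{X,d}\rangle$, with variable set $[X]_d$;
- the *control terms* $t_f=\langle\mathsf{view}_f\rangle\cdot\langle\mathsf{go}_f\rangle$, with variable set $C_f$;
- the *final term* $(P\cdot t_{\mathsf{stop}})\cdot Q$.

It can be computed in polynomial time.

**Patterns.** Suppose a run leaves $X_1\dots X_m$ on stack $0$ and $Y_1\dots Y_n$ on stack $1$, where $X_1=Y_1=\bot$. Let $a$ and $b$ be its latest instructions of sides $0$ and $1$. A *pattern* of the run is a sequence of sets
$$[X_1]_0,\ \dots,\ [X_m]_0,\ J_0,\ C_a,\ C_b,\ J_1,\ [Y_n]_1,\ \dots,\ [Y_1]_1 .\tag{3}$$
A control is omitted if its instruction does not exist. Each *slot* $J_d$ is empty or is one half of a key of side $d$.

### 4.3 From Runs to Entailment

**Lemma 7.** *Assume that some run executes $\mathsf{stop}$. Then the query $P,Q$ is entailed.*

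*Proof.* By Theorem 2, it suffices to consider a model of equivalence relations. For a set $S$ of variables, let $[\![S]\!]$ be the least equivalence relation containing their relations. The product of commuting equivalence relations is their join, so $[\![s]\!]=[\![\operatorname{var}s]\!]$ for all $s\in\mathcal C$.

The *value* of a sequence of sets is the product of their relations. Two operations never enlarge the value:

- deleting an entry;
- for $(s\cdot t)\in\mathcal C$, inserting $\operatorname{var}(s\cdot t)$ between adjacent entries, one containing $\operatorname{var}s$ and the other $\operatorname{var}t$.

The second is valid because the inserted relation factors in either order, and the neighbours absorb its factors.

Starting from $[\bot]_0,[\bot]_1$, we follow the run through its patterns, without slots. First insert $C_{\mathsf{start}}$. For each later instruction $f$, delete everything between the cell at which $f$ cuts and the control of the preceding instruction. These two entries own $\mathsf{view}_f$ and $\mathsf{go}_f$, so we may insert $C_f$ between them. If $f$ pushes $X$, use the cell term to insert $[X]_{d(f)}$ between that cell and $C_f$.

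Once $\mathsf{stop}$ is reached, delete all entries except $[\bot]_0,C_{\mathsf{stop}},[\bot]_1$. We obtain
$$[\![(P\cdot t_{\mathsf{stop}})\cdot Q]\!]\subseteq[\![P\,Q]\!].$$
The left side is an equivalence relation containing $[\![P]\!]$ and $[\![Q]\!]$. Hence $[\![Q\,P]\!]\subseteq[\![P\,Q]\!]$, and taking converses gives equality. ∎

### 4.4 From Unreachability to a Countermodel

The next lemma says that patterns account for every possible merge.

**Lemma 8.** *Assume that*

1. *no run executes $\mathsf{stop}$,*
2. *$S_1,\dots,S_N$ is a pattern and $i\le j$, and*
3. *$(s\cdot t)\in\mathcal C$, where one of $\operatorname{var}s,\operatorname{var}t$ is contained in $S_i$ and the other in $S_j$.*

*Then one of the following holds:*

- **(A)** *One of $S_i,\dots,S_j$ contains $\operatorname{var}(s\cdot t)$.*
- **(B)** *$i<j$, and the entries strictly between $S_i$ and $S_j$ can be replaced so that the result is again a pattern and one of the new entries contains $\operatorname{var}(s\cdot t)$.*

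*Proof.* Call $S_i$ and $S_j$ the *sources*. We go through the composite terms of $\mathcal C$.

*Case 1: $g_k\cdot h_k$, or likewise $g'_k\cdot h'_k$.* Let $k$ have side $d$, and suppose that (A) fails. A slot that meets this half equals it, and an owner of $k$ contains it. So both sources are blocks that do not own $k$. By Lemma 6(2), exactly one of them is a cell of side $d$. Thus $J_d$ lies strictly between them. Replacing $J_d$ by this half gives (B).

*Case 2: $(g_k\cdot h_k)\cdot(g'_k\cdot h'_k)$.* Only one slot can contain a half of $k$, and it cannot contain both halves. So one source is a block. By Lemma 6(1), it contains both halves, and (A) holds.

*Case 3: a padding step $s\cdot z$.* The padding starts from the term of Case 2, from $\gamma_d$, or from $\delta_d$. The source containing $\operatorname{var}s$ is accordingly an owner of $k$, a cell of side $d$, or $[\bot]_d$. It contains all of $V_k$, $G_d$, or $[\bot]_d$, respectively. So (A) holds.

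*Case 4: the cell term for $[X]_d$.* One source contains $\gamma_d$, so it is a cell of side $d$. The other owns $\mathsf{push}_{X,d}$. If it is $[X]_d$, then (A) holds. Otherwise, it is the control of the latest instruction of side $d$, and this instruction pushes $X$. The top cell of side $d$ is then $[X]_d$. This cell is among $S_i,\dots,S_j$, so (A) holds again.

*Case 5: the control term $t_f$.* Suppose that (A) fails. Then $C_f$ is not among $S_i,\dots,S_j$. The source owning $\mathsf{view}_f$ is therefore a cell of side $d(f)$ whose symbol is in $K_f$.

If $f=\mathsf{start}$, the sources are $[\bot]_0$ and $[\bot]_1$, the two ends of the pattern. A pattern of the run consisting of $\mathsf{start}$ alone gives (B).

Otherwise, the source owning $\mathsf{go}_f$ is the control of a predecessor of $f$. Suppose $d(f)=0$; the other case is symmetric. In the notation of (3), (N1) shows that $S_j=C_b$ and that $f$ is a successor of $b$. The cell is $S_i=[X_i]_0$. There are two possibilities.

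- The run ends with $b$. Extend it by $f$, cutting at $X_i$.
- The run ends with $b$ followed by $a$. Since $C_a$ lies between the sources, $a\ne f$. So $b$ has two successors, and by (N2), $a$ does not push. Hence $X_1\dots X_i$ was already an initial part of stack $0$ before $a$ was executed. Replace the last instruction $a$ by $f$, cutting at $X_i$.

In both cases, stack $1$ is unchanged. A pattern of the new run arises by replacing the entries between the sources with the cell pushed by $f$, if any, an empty slot, and $C_f$. This gives (B).

*Case 6: $P\cdot t_{\mathsf{stop}}$ or the final term.* A source would own both $\mathsf{view}_{\mathsf{stop}}$ and $\mathsf{go}_{\mathsf{stop}}$. Only $C_{\mathsf{stop}}$ does, and by assumption it occurs in no pattern. So this case is impossible. ∎

**Lemma 9.** *Assume that no run executes $\mathsf{stop}$. Then $P\,Q\,P\not\to^*Q\,P\,Q$.*

*Proof.* A word *fits* a sequence of sets $S_1,\dots,S_N$ if it splits into possibly empty factors $w_1\dots w_N$ such that $\operatorname{var}s\subseteq S_i$ for every letter $s$ of $w_i$. A *double pattern* is a pattern followed by the reverse of another pattern, with their two entries $[\bot]_1$ identified. Call a word *good* if it fits a double pattern or if none of its letters contains $\delta_1$.

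The word $P\,Q\,P$ is good, by the empty run. The word $Q\,P\,Q$ is not: only the middle entry of a double pattern contains $\delta_1$, and this entry lacks $\delta_0$. It remains to show that rewriting preserves goodness.

No rule introduces $\delta_1$. So consider a word that contains $\delta_1$ and fits a double pattern. Its middle factor is non-empty. Deleting, duplicating, and splitting a letter preserve the fit.

Suppose that two adjacent letters, from factors $i\le j$, are merged. All factors strictly between them are empty. The middle factor is thus not among those, and $i,j$ belong to the same one of the two patterns. Apply Lemma 8 to that pattern. In case (A), the new word fits the same double pattern. In case (B), it fits the modified one. ∎

*Proof of Theorem 3.* Apply Lemma 5 and the construction of Section 4.2. Claim 1 is Lemma 7. Claim 2 follows from Lemmas 9 and 4. ∎

*Proof of Theorem 1.* By Lemma 3, it suffices to classify entailment for commutation systems. It is in HAck by Corollary 1, and HAck-hard by Theorem 3 and Fact 2. By Theorem 2 and Lemma 3(2), every query that is not entailed has a countermodel of PERs on finite types. ∎

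## 5 Consequences for Transport

One might hope to avoid the lower bound by asking less of the new composition. Let $\Phi$ be a property of pairs of partial preorders on the same type. Call $\Phi$ *admissible* if it holds for all commuting pairs and if, for all Galois equivalences $E_1,E_2$ with $\Phi(R_1,L_2)$, at least one of the following is true:

- **(a)** The composite $E_1;E_2$ is a partial Galois connection.
- **(b)** Some partial Galois connection on partial preorders has the transport functions $l_2\circ l_1$ and $r_1\circ r_2$, and its Galois relator is the composite of those of $E_1$ and $E_2$.

Option (a) keeps Kappelmann's construction and weakens its conclusion. Option (b) allows any construction with the intended transport functions and relator.

**Theorem 4.** *Let $\Phi$ be admissible. Then it is HAck-hard to decide whether the middle relations of a query satisfy $\Phi$ in every model of a library, in the sense of Definition 1. This also holds for models of PERs on finite types.*

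*Proof.* Translate the system of Theorem 3 into a library by Lemma 3. If the target is reachable, the middle relations always commute, so $\Phi$ holds.

Otherwise, Lemma 3(1) gives a finite model in which $E_1=(S,S,\mathrm{id},\mathrm{id})$ and $E_2=(T,T,\mathrm{id},\mathrm{id})$, for equivalence relations with $TST\not\subseteq STS$. The composite is $(STS,TST,\mathrm{id},\mathrm{id})$. Its right transport function is not monotone, so (a) fails.

For a connection $(L,R,\mathrm{id},\mathrm{id})$ as in (b), monotonicity gives $L=R$, and its Galois relator is $L$. Thus $ST=L$ would be transitive, and
$$TST\subseteq STST=ST\subseteq STS .$$
So (b) fails too, and $\Phi(S,T)$ is false. ∎

Supplying proofs or counterexamples by hand does not avoid the cost either.

**Corollary 2.**

1. *No sound proof system with polynomial-time proof checking proves all entailed queries by proofs of multiply recursive length.*
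2. *No multiply recursive function bounds the size of the smallest countermodels of non-entailed queries.*

*Both bounds are measured in the size of the library.*

*Proof.* Either bound would decide entailment in multiply recursive time by exhaustive search. This contradicts Theorem 1. ∎

## 6 Related Work

**Transport in Proof Assistants.** The composite (1), its side condition, and Fact 1 are due to Kappelmann [9], who generalised a construction of Huffman and Kunčar [8]. Those works establish when a composition succeeds. We are not aware of earlier results on entailment between such side conditions.

**Commuting Relations.** Haiman [4] developed a proof theory for lattices of equivalence relations in which all pairs commute. In our problem, commutation is assumed only for specified pairs, and there are no meets. Herrmann [6] proved implication undecidable for embedded multivalued dependencies, which can be read as commutation statements involving intersections. Kleene algebra with commuting letters is also undecidable in general [14]; its expressions contain unions and iteration. Our libraries have none of these operations.

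**Well-Quasi-Orders.** Blok and van Alten [1] used Higman's theorem to obtain finite models for integral ordered algebras. Lemma 4 follows this idea and in addition realises the generators as equivalence relations.

The closest lower bound is that of Greati and Ramanayake [3]. They show by a reduction from lossy channel systems that deducibility in the full Lambek calculus with weakening is HAck-complete. Their assumptions can prescribe machine steps directly. Theorem 3 reaches the same complexity although every generator is idempotent and symmetric, and every assumption merely swaps two composites. The complexity of lossy channel systems is due to Chambart and Schnoebelen [2], with upper bounds also in [13]. The class HAck was defined by Schmitz [12].

## 7 Conclusion and Future Work

We classified entailment between the side conditions of Kappelmann's composition theorem, for libraries built from uninterpreted Galois equivalences by composition and inversion. A complete decision procedure exists, and its answers do not depend on the choice between preorders and PERs. The problem is HAck-complete, however, and no admissible weakening of the goal avoids the lower bound. A tool for automatic compositions must therefore be incomplete, restrict its input, or accept this worst-case cost.

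**Future Work.** The upper bound does not cover function relators, datatypes, or further assumptions on the base equivalences. The hard instances also use compositions of unbounded nesting depth. It would be useful to know the complexity at a fixed depth, and to implement the calculus (2) as a tactic for small libraries.
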